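# Model size limits of factor adjusted screening for non-Euclidean responses: a maximal correlation approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** Factor adjusted Fréchet screening keeps the features whose incremental Fréchet coefficient of determination reaches a threshold $\tau$. We ask how many such features there can be when the idiosyncratic components are pairwise independent given the factors. For Hilbert-valued responses there are at most $1/\tau$. For responses in Hadamard spaces of unrestricted dimension, under a bounded density ratio condition that covers genotypes, the worst case is $\exp\{\Theta(\tau^{-1/2})\}$. With density ratio at most two, our bounds on the exponent differ asymptotically by a factor of two. The upper bound follows from a new inequality of optimal order, which bounds explained Fréchet variation by the inverse squared logarithm of the ordinary maximal correlation. In bounded metric spaces with fixed entropy constants the worst case is polynomial in $1/\tau$, but its degree can be arbitrarily large. The lower bounds are correctly specified factor models in which every feature exceeds the signal level required by Xu et al. (2026), so that no sure screening procedure can discard any feature.

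## 1 Introduction

An imaging-genetics study may record half a million SNPs on a few hundred subjects. Screening is meant to shorten this list until a joint model can be fitted. It therefore needs two guarantees: the active features survive, and the surviving set is small. For Euclidean responses both are classical (Fan and Lv, 2008; Fan and Song, 2010). The second comes from Bessel's inequality. Weakly dependent features share a fixed total of explained variance, so only $O(1/\tau)$ of them can each explain a fraction $\tau$.

For responses in a metric space, Petersen and Müller (2019) introduced global Fréchet regression and its coefficient of determination; see He et al. (2026) for a model-free version. Xu et al. (2026) remove latent factors from the predictors and rank each feature by the increase $\Delta_k$ in this coefficient due to its idiosyncratic component. They prove sure screening and sure ranking, and propose keeping the top $d_n\ll p$ features. They give no bound on the size of the retained set. Since factor adjustment removes the strong correlations, one might expect the Euclidean bound to carry over.

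Geometry gives a reason for doubt. Spectral gaps for real-valued functions need not transfer to maps into Hadamard spaces (Izeki and Nayatani, 2005; Kondo, 2012; Mendel and Naor, 2015). Those works concern whether a correlation stays away from one, whereas screening depends on how fast it tends to zero. Recent bounds for Fréchet means of dependent data use dependency neighborhoods or transport conditions (Rico and Schötz, 2026). We know of no earlier result giving the rate at which explained Fréchet variation vanishes with the maximal correlation.

This paper makes three contributions. First, we find that rate. If two random elements have maximal correlation $\rho$ and joint density at most $Q$ relative to the product of their marginals, then one explains at most a fraction $\{1+o(1)\}\log^2Q/\log^2(1/\rho)$ of the variance of any Hadamard-valued function of the other. Here $Q$ is fixed and $\rho\to0$. For prime powers $Q$, a quarter of this bound is attained. Second, we deduce the worst-case model size $\exp\{\Theta(\tau^{-1/2})\}$ for Hadamard-valued responses, under weak pairwise dependence and a bounded density ratio. The entropy constants of the extremal spaces are $O(\log p)$. Third, in general bounded metric spaces with fixed entropy constants, we show that the worst-case size is polynomial, with degree governed by the entropy exponent.

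Section 2 recalls the screening index. Section 3 states the results, Section 4 constructs the extremal models, and Section 5 lists what remains open. All proofs are in the Supplementary Material that follows.

## 2 Review of the factor adjusted index

Let $(\Omega,d)$ be complete and separable. For a square-integrable $Y\in\Omega$ write $\operatorname{Var}(Y)=\inf_\omega\mathbb E d^2(Y,\omega)$, and assume $V_\oplus=\operatorname{Var}(Y)>0$. The predictors follow $X=\mathbf Bf+u\in\mathbb R^p$. Put $Z_0=f$ and $Z_k=(f^\top,u_k)^\top$, with means $\mu_k$ and covariances $\Sigma_k$. The global Fréchet regression $m_{\oplus,k}(t)$ minimizes
$$M_k(\omega,t)=\mathbb E\big[\{1+(Z_k-\mu_k)^\top\Sigma_k^{-1}(t-\mu_k)\}\,d^2(Y,\omega)\big].$$
As in Xu et al. (2026), every model is *correctly specified*: $m_{\oplus,k}(Z_k)$ is the unique conditional Fréchet mean given $Z_k$. Define
$$\Delta_k=\frac{\mathbb Ed^2(Y,m_{\oplus,0}(Z_0))-\mathbb Ed^2(Y,m_{\oplus,k}(Z_k))}{V_\oplus},\qquad \mathcal M_\tau=\{k:\Delta_k\ge\tau\},\quad 0<\tau\le1 .$$
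The active set is $\mathcal M=\{k:\Delta_k>0\}$. We refer to the following conditions of that paper, with constants uniform in $k$.

- **(A1)** $\Omega$ is bounded, the Fréchet mean is unique, and $V_\oplus\ge v>0$.
- **(A2)** $Z_k$ is sub-Gaussian and $\lambda_{\min}(\Sigma_k)$ is bounded below.
- **(A3)** The minimizer $m_{\oplus,k}(t)$ is unique for every $t$. Outside any fixed radius around it, the excess of $M_k(\cdot,t)$ has a positive lower bound uniform in $t$.
- **(A4)** Within a fixed radius, this excess is at least $C_1d(\omega,m_{\oplus,k}(t))^{\beta_1}$, where $\beta_1>1$.
- **(A5)** For $\epsilon\le1$, the covering numbers satisfy $\int_0^1\sqrt{\log\mathcal N(x\epsilon,\Omega)}\,dx\le a_\Omega+b_\Omega\sqrt{\log(1/\epsilon)}$. For any ball of radius $2\epsilon$, the same integral is at most $J_c$.
- **(B1)** The number of factors is consistently estimated.
- **(B2)** $f$ and each $u_k$ are centered and uniformly sub-Gaussian, with $\mathbb Eff^\top=I$ and $\mathbb Efu^\top=0$.
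- **(B3)** The spectra of $\mathbf B^\top\mathbf B/p$ and $\Sigma_u=\operatorname{Cov}(u)$ stay away from zero and infinity. The quantities $\|\mathbf B\|_{\max}$, $\|\Sigma_u\|_1$ and $p^{-2}\mathbb E|u^\top u-\operatorname{tr}\Sigma_u|^4$ are bounded, and $\operatorname{Var}(u_ku_l)$ is bounded below.
- **(B4)** With $e_n=\sqrt{(\log p)/n}$, the sample covariance of $X$ has maximal entrywise error $O_p(e_n)$. Its leading eigenvalues have relative error $O_p(e_n)$, and its leading eigenvectors have maximal entrywise error $O_p(e_n/\sqrt p)$.
- **(C1)** $\log p=o(\sqrt n)$ and $\log n=o(p)$.
- **(C2)** $\min_{k\in\mathcal M}\Delta_k>2\tau_{n,p}$.

Their threshold $\tau_{n,p}$ must dominate the estimation rate
$$r_{n,p}=\Big\{\sqrt{\log(np)/p}+\sqrt{\log p\,\log(np)/n}\Big\}^{1/\beta_1}.$$

**Remark 1.** Xu et al. also assume that the sample minimizers are unique, and they condition on a curvature event for the sample criteria. Both requirements concern their particular estimator. Our results concern $\mathcal M_\tau$, and we neither use nor verify them. We read the sub-Gaussian condition (B2) componentwise.

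## 3 Theoretical results

### 3.1 Maximal correlation in Hadamard spaces

A Hadamard space is a complete CAT(0) space. Examples include Hilbert spaces, positive definite matrices with the affine-invariant metric, and spaces of phylogenetic trees.

Let $Q\ge2$. We call random elements $(\xi,\zeta)$ a *$(Q,\rho)$-pair* if their joint law has density at most $Q$ relative to the product of the marginals, and
$$\operatorname{Var}[\mathbb E\{g(\xi)\mid\zeta\}]\le\rho^2\operatorname{Var}g(\xi)$$
for all real square-integrable $g$. The latter says that the maximal correlation is at most $\rho$, and is symmetric in $\xi$ and $\zeta$. For Hilbert-valued responses it bounds the explained fraction of variance by $\rho^2$.

**Theorem 3.1.** *(i) Let $(\xi,\zeta)$ be a $(Q,\rho)$-pair, and let $N\ge2$ be an integer with $N^6Q^N\rho\le1$. For all square-integrable $Y=Y(\xi)$ and $T=T(\zeta)$ in any separable Hadamard space,*
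$$\operatorname{Var}(Y)-\mathbb Ed^2(Y,T)\le\Big(\frac{N+22}{N^2}\Big)^2\operatorname{Var}(Y).$$

*(ii) For every prime power $Q$ and integer $m\ge2$, there are a $(Q,Q^{-(m-1)/2})$-pair and variables $Y(\xi),T(\zeta)$ in a compact Hadamard space for which the left side equals $m^{-2}\operatorname{Var}(Y)>0$.*

For a fixed prime power $Q$ and $\rho\to0$, the largest explained fraction is thus between $1/4+o(1)$ and $1+o(1)$ times $\log^2Q/\log^2(1/\rho)$. The density bound cannot be dropped: with $m=2$ and $Q\to\infty$, the maximal correlation vanishes while the fraction stays at $1/4$.

### 3.2 The size of the screened model

We impose the following on the conditional law given $f$, almost surely.

- **(D1)** For some $\lambda\ge1$, $\operatorname{Var}\{\sum_kg_k(u_k)\}\le\lambda\sum_k\operatorname{Var}g_k(u_k)$ for all real square-integrable $g_k$.
- **(D2)** The law of each $(Y,u_k)$ has density at most $Q$ relative to the product of its marginals.

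Assumption (D1) says that factor adjustment has removed multicollinearity, even after nonlinear transformations of the features. It holds with $\lambda=1$ under conditional pairwise independence. For Gaussian $u$ independent of $f$, it holds with $\lambda$ the largest eigenvalue of the correlation matrix (Guo and Zhang, 2022). Assumption (D2) holds for every response if each $X_k$ is discrete and its values have conditional probabilities at least $1/Q$. Genotypes with conditional frequencies bounded below are an example.

The following benchmark is the classical Bessel argument, applied in a tangent space.

**Proposition 3.1.** *If $\Omega$ is a closed convex subset of a Hilbert space or a Hadamard manifold, then (D1) implies $\sum_k\Delta_k\le\lambda$. Hence $|\mathcal M_\tau|\le\lambda/\tau$.*

Singular Hadamard spaces behave very differently.

**Theorem 3.2.** *(i) If $\Omega$ is a Hadamard space and (D1)–(D2) hold, then*
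$$|\mathcal M_\tau|<\lambda N^{12}Q^{2N},\qquad N=\lceil\tau^{-1/2}\rceil+22 .$$

*(ii) If (D2) is replaced by (A1), (A3), (A4), (B2) and (B3), then*
$$|\mathcal M_\tau|\le\lambda\exp\{C\tau^{-1/2}\log(2/\tau)\},$$
*where $C$ depends only on the constants in those five conditions.*

*(iii) Fix $\vartheta\in(0,1)$. For every $m\ge2$ there is a correctly specified model on a compact Hadamard space, with $p=2^m-1$, such that*
$$\Delta_k=\vartheta/m^2\qquad\text{for all }k=1,\dots,p .$$
*It satisfies (D1)–(D2) with $\lambda=1$ and $Q=2$. It satisfies (A1)–(A4) with $\beta_1=2$ and, under (C1), also (B1)–(B4), with constants depending only on $\vartheta$. Condition (A5) holds with constants $O(m)$.*

Let $s^*(\tau)$ be the largest value of $|\mathcal M_\tau|$ over correctly specified Hadamard models with $\lambda=1$ and $Q=2$. Parts (i) and (iii) give
$$1\le\liminf_{\tau\to0}\sqrt\tau\,\log_2s^*(\tau)\le\limsup_{\tau\to0}\sqrt\tau\,\log_2s^*(\tau)\le2 .$$

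We next fix the entropy constants and drop the curvature assumption.

**Theorem 3.3.** *(i) Under (A1), (A5) and (D1), for every $\alpha>\max(2,b_\Omega^2)$ we have $|\mathcal M_\tau|\le C\lambda\tau^{-\alpha}$. Here $C$ depends only on $\alpha$ and the constants in (A1) and (A5).*

*(ii) Fix an integer $D\ge1$. For every $m\ge2$ there is a correctly specified model on a compact metric space, with $p=2^m-1$, such that*
$$\Delta_k=c_D(p+1)^{-2/D}\qquad\text{for all }k,$$
*where $c_D>0$. It satisfies (D1)–(D2) with $\lambda=1$ and $Q=2$, (A1)–(A5) with $\beta_1=2$ and $b_\Omega^2=(D+1)/2$, and, under (C1), also (B1)–(B4). All constants depend only on $D$.*

For $b_\Omega^2\in\{2,5/2,3,\dots\}$, the worst-case degree therefore lies between $b_\Omega^2-1/2$ and $b_\Omega^2$.

Whenever $\max_k|\widehat\Delta_k-\Delta_k|=o_p(\tau_{n,p})$, the set retained by thresholding lies in $\mathcal M_{\tau_{n,p}/2}$ with probability tending to one. The upper bounds then control its size. The lower bounds apply to every procedure.

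**Corollary 3.1.** *Let $p=2^m-1\ge n\to\infty$. Consider either the models of Theorem 3.2(iii) with $\log p=o(n^{1/10})$, or those of Theorem 3.3(ii) with $p\le n^A$ and $D>8A$. Then (C1)–(C2) hold for a threshold with $r_{n,p}=o(\tau_{n,p})$. Every procedure with $\mathbb P(\mathcal M\subseteq\widehat{\mathcal M})\to1$ has $\mathbb P(|\widehat{\mathcal M}|=p)\to1$.*

In particular, the top-$d_n$ rule misses active features for every $d_n<p$. In the setting of Proposition 3.1, with $\beta_1=2$ and bounded $\lambda$, the same signal condition forces $|\mathcal M|=o(n^{1/4})$.

## 4 Extremal models

Both cases use the classical pairwise independent signs. Let $\xi$ be uniform on $\mathbb F_2^m$. Index the features by $a\in\mathbb F_2^m\setminus\{0\}$ and put $\varepsilon_a=(-1)^{a^\top\xi}$. Take $f\sim N(0,1)$ and $\chi_a\sim\mathrm{Bernoulli}(\vartheta)$, independent of each other and of $(\xi,Y)$. Set
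$$u_a=\varepsilon_a\chi_a/\sqrt\vartheta,\qquad X_a=f+u_a. \tag{4.1}$$
The $u_a$ are pairwise independent but not mutually independent. For $\vartheta=1/2$, each is distributed as a standardized Hardy–Weinberg genotype with allele frequency $1/2$.

### 4.1 Case 1: $Y$ in a complex of subspaces

Let $\mathbb V=\mathbb F_q^{m+1}$. Its orthoscheme complex (Brady and McCammond, 2010) consists of formal convex combinations $x=\sum_ic_iU_i$ along chains of subspaces. We use three published facts (Chalopin et al., 2020; see Hamada and Hirai, 2021, Lemma 2.4 and Proposition 2.5).

1. The complex is a Hadamard space.
2. The coordinate subspaces of any basis span an isometric copy of $[0,1]^{m+1}$, each subspace corresponding to the indicator of its basis vectors.
3. Any two points lie in one such cube.

Consequently,
$$d^2(x,y)=|x|^2+|y|^2-2\langle x,y\rangle,\qquad \Big\langle\sum_ic_iU_i,\sum_jc_j'U_j'\Big\rangle=\sum_{i,j}c_ic_j'\dim(U_i\cap U_j'), \tag{4.2}$$
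where $|x|^2=\langle x,x\rangle$. Write $cU$ for $(1-c)\{0\}+cU$.

Take $\Omega=\{x:|x|\le1\}$. This closed ball is a compact Hadamard space of diameter at most two. Let $Y$ be the line spanned by $(1,\xi)$, with $\xi$ uniform on $\mathbb F_q^m$. Theorem 3.2(iii) uses $q=2$.

For example, $m=19$ and $\vartheta=1/2$ give $524{,}287$ features, about as many as in the ADNI analysis of Xu et al. Each has $\Delta_k=1/722$. With the same predictors and a Hilbert-valued response, at most $722$ features could reach this level.

### 4.2 Case 2: $Y$ in a space with fixed entropy constants

By a volume argument there are unit vectors $w_x\in\mathbb R^{D+1}$, $x\in\mathbb F_2^m$, with $\|w_x\pm w_{x'}\|\ge\eta$ for $x\ne x'$. Here $\eta=c_D'2^{-m/D}\le1$. Let $\Omega$ be the disjoint union of
$$\Omega_1=\{sw_a:|s|\le\eta,\ a\ne0\},\qquad \Omega_2=\{\pm(4,\eta w_x):x\in\mathbb F_2^m\}.$$
Use Euclidean distance within each part, and between the parts put
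$$d^2\big(\pm(4,\eta w_x),\,sw_a\big)=20+s^2-2\eta s(-1)^{a^\top x}. \tag{4.3}$$
Let $Y=\pm(4,\eta w_\xi)$ with an independent fair sign, and take $\vartheta=1/2$. This space is not a Hadamard space.

## 5 Concluding remarks

Removing multicollinearity controls the size of a screened model for Hilbert spaces and Hadamard manifolds, but not for general Hadamard spaces. There, $p$ pairwise independent genotypes can each explain a fraction of order $1/\log^2p$ of the variance. Under (D2), no larger order is possible.

Three questions remain. We have not closed the factor of two in the exponent, or decided whether the logarithm in Theorem 3.2(ii) is needed. Our examples do not address a vector $u$ that is jointly sub-Gaussian with a bounded constant. Finally, our response spaces depend on $p$ and were built for the purpose, and we do not know the worst case for phylogenetic tree space.

## SUPPLEMENTARY MATERIAL

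### S.1 Ancillary lemmas

A *Hadamard cone* is a separable Hadamard space that is a Euclidean cone with apex $0$. Put $|x|=d(x,0)$ and $\langle x,y\rangle=\{|x|^2+|y|^2-d^2(x,y)\}/2$. This product is positively homogeneous in each argument, and $|\langle x,y\rangle|\le|x||y|$. Call a random point $A$ *centered* if $\mathbb E\langle A,v\rangle\le0$ for every $v$.

We use two standard facts. First, a square-integrable $Y$ in a Hadamard space has a unique mean $o$, and satisfies the variance inequality (Sturm, 2003, Propositions 4.3–4.4):
$$\mathbb Ed^2(Y,\omega)\ge\operatorname{Var}(Y)+d^2(o,\omega).$$
Second, the completed tangent cone at $o$ is a Hadamard cone, and $\log_o$ is 1-Lipschitz and preserves distances from $o$. The derivative of $d^2(y,\cdot)$ along a unit-speed geodesic leaving $o$ in direction $v$ is $-2\langle\log_oy,v\rangle$ (Bridson and Haefliger, 1999, II.1.7, II.3.6 and II.3.19). By dominated convergence and the minimality of $o$, the variable $\log_oY$ is centered.

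**Lemma S.1.** *In a Hadamard cone, let $x\oplus y$ be twice the midpoint of $x$ and $y$. Then*
$$|x\oplus y|^2\le|x|^2+|y|^2+2\langle x,y\rangle,\qquad \langle x\oplus y,v\rangle\ge\langle x,v\rangle+\langle y,v\rangle. \tag{S.1}$$
*If $B$ is square integrable with mean $b$, then*
$$\mathbb E\langle B,v\rangle\le\langle b,v\rangle,\qquad\mathbb E\langle B,b\rangle=|b|^2,\qquad\operatorname{Var}(B)=\mathbb E|B|^2-|b|^2. \tag{S.2}$$

*Proof.* The midpoint $z$ satisfies $d^2(z,sv)\le\frac12d^2(x,sv)+\frac12d^2(y,sv)-\frac14d^2(x,y)$. Expand, and take $s=0$ and $s\to\infty$ to obtain (S.1).

Expanding the variance inequality gives
$$\mathbb E\langle B,v\rangle-\langle b,v\rangle\le\mathbb E\langle B,b\rangle-|b|^2 .$$
The left side is homogeneous in $v$ and bounded above, so it is nonpositive. Taking $v=b$ and $v=0$ then shows that the right side is zero. This gives (S.2). ∎

The next lemma couples $N$ nearly independent copies of $\xi$ with $N$ nearly independent copies of $\zeta$, so that all $N^2$ cross pairs have the original law. The coupling is the one used in entropy proofs of Sidorenko's inequality (Szegedy, 2014). The estimate is in the spirit of quasirandom subgraph counts (Chung et al., 1989).

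**Lemma S.2.** *Let $(\xi,\zeta)$ be a $(Q,\rho)$-pair with marginals $\mu,\nu$, and let $N\ge2$ satisfy $N^6Q^N\rho\le1$. There are $\xi_1,\dots,\xi_N,\zeta_1,\dots,\zeta_N$ such that each $(\xi_i,\zeta_l)$ is distributed as $(\xi,\zeta)$ and, for every measurable $0\le\Phi\le N^6$,*
$$\mathbb E\Phi(\xi_1,\dots,\xi_N)\le(1+6/N)\int\Phi\,d\mu^N+5 .$$
*The same bound holds for $\zeta_1,\dots,\zeta_N$ and $\nu$.*

*Proof.* Let $W\le Q$ be the joint density. Set $h_0=g_0=1$ and
$$h_i=\int\prod_{j\le i}W(x_j,z)\,\nu(dz),\qquad g_i=\int\prod_{j\le i}W(x,z_j)\,\mu(dx).$$
The maximal correlation bound, applied to $z\mapsto\prod_{j\le i}W(x_j,z)$, gives
$$\int(h_{i+1}-h_i)^2\,\mu(dx_{i+1})\le\rho^2Q^ih_i, \tag{S.3}$$
and likewise for $g_i$. Under $\nu^N$ the $g_i$ form a martingale with mean one. Hence $\int(g_N-1)^2d\nu^N\le\rho^2Q^N$.

Give the $2N$ variables the density $g_N^{1-N}\prod_{i,l}W(x_i,z_l)$ on $\{g_N>0\}$. The $\zeta$-block then has density $g_N$. Given that block, the $\xi_i$ are independent with density $\prod_lW(x,\zeta_l)/g_N$. So $(\xi_i,\zeta_1,\dots,\zeta_N)$ has density $\prod_lW(x,z_l)$, and each cross pair has density $W$. The bound for the $\zeta$-block follows from $N^6\rho Q^{N/2}\le1$.

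For the $\xi$-block put $\delta=N^{-2}$ and define the events
$$G=\{g_N\ge1-\delta\},\qquad F_i=\{h_i\le2,\ h_{i+1}-h_i>N^{-3}\},\quad 0\le i<N.$$
By Chebyshev's inequality, $\mathbb P(G^c)\le\nu^N(g_N<1-\delta)\le N^4\rho^2Q^N$.

On $G$, the density of $\xi_{i+1}$ given the $\zeta$-block and $\xi_1,\dots,\xi_i$ is at most $2Q^N$. Thus (S.3) gives $\mathbb P(G\cap F_i)\le4N^6\rho^2Q^{N+i}$. The union of $G^c$ and all the $F_i$ therefore has probability at most $5N^6\rho^2Q^{2N}\le5N^{-6}$. It contributes at most $5$ to $\mathbb E\Phi$.

Outside this union, induction gives $h_i\le1+iN^{-3}$, so $h_N\le1+\delta$. Since $\int\prod_{i,l}W(x_i,z_l)\,d\nu^N=h_N^N$, the remaining contribution is at most
$$\Big(\frac{1+\delta}{1-\delta}\Big)^N\int\Phi\,d\mu^N .$$
The factor in front is at most $e^{8/(3N)}\le1+6/N$. ∎

### S.2 Proof of Theorem 3.1(i)

We will sum each block of Lemma S.2. If both variables are centered, the two sums have norms about $\sqrt N$, while their product collects $N^2$ copies of the correlation. A choice of tangent cone centers only one variable, so we first center the other by an extremal argument.

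Call $(A,B)$ *admissible* if:

- both lie in one Hadamard cone;
- one is a function of $\xi$ and the other of $\zeta$, in either order;
- $\mathbb E|A|^2\le1$, $\mathbb E|B|^2\le1$, and $A$ is centered.

Let $\Gamma\in[0,1]$ be the supremum of $\mathbb E\langle A,B\rangle$ over all admissible pairs in all cones.

*Step 1: reduction to cones.* Let $Y,T$ be square integrable in a separable Hadamard space, one a function of $\xi$ and the other of $\zeta$. Apply $\log_o$ at the mean $o$ of $Y$, and write $t^2=\mathbb Ed^2(T,o)$. By homogeneity,
$$\mathbb Ed^2(Y,T)\ge\operatorname{Var}(Y)+t^2-2\Gamma t\sqrt{\operatorname{Var}(Y)}\ge(1-\Gamma^2)\operatorname{Var}(Y). \tag{S.4}$$
It suffices to prove $\Gamma\le(N+22)/N^2$. We may assume $\Gamma>0$.

*Step 2: near-extremal pairs are nearly centered on both sides.* Take an admissible pair with $\gamma=\mathbb E\langle A,B\rangle>0$, and let $b$ be the mean of $B$. Put $T=b\oplus\gamma A$. Lemma S.1 and the centering of $A$ give
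$$\mathbb E|T|^2\le|b|^2+\gamma^2\le\mathbb E\langle T,B\rangle .$$
Hence $\mathbb Ed^2(B,T)\le\operatorname{Var}(B)-\gamma^2$. Applying (S.4) with response $B$ yields
$$\gamma^2\le\Gamma^2\operatorname{Var}(B)\le\Gamma^2(1-|b|^2).$$
So $|b|\le N^{-2}$ whenever $\gamma$ is close enough to $\Gamma$. Fix such a pair.

*Step 3: truncation.* Let $A'=A$ if $|A|\le N^2$, and $A'=0$ otherwise. Define $B'$ in the same way. The tail $R=|A|1\{|A|>N^2\}$ has $\mathbb ER\le N^{-2}$ and $\mathbb ER^2\le1$. By the maximal correlation bound, $\mathbb E(R|B|)\le N^{-2}+\rho$. The tail of $B$ satisfies the same bounds. As $2\rho\le N^{-2}$,
$$\gamma\le\mathbb E\langle A',B'\rangle+3N^{-2}. \tag{S.5}$$
By (S.2) and Step 2, both $\mathbb E\langle A',v\rangle$ and $\mathbb E\langle B',v\rangle$ are at most $2N^{-2}|v|$.

*Step 4: summation.* For copies $A_1',\dots,A_N'$ of $A'$, define $S_0=0$ and $S_l=S_{l-1}\oplus A_l'$. This is the conical form of Sturm's inductive mean. By (S.1), $|S_l|\le\sum_{i\le l}|A_i'|$, so $|S_N|^2\le N^6$ and $\mathbb E|S_l|\le l$. If the copies are independent, then
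$$\mathbb E|S_l|^2\le\mathbb E|S_{l-1}|^2+1+4(l-1)N^{-2},$$
and so $\mathbb E|S_N|^2\le N+2$. The same holds for the sum $S_N'$ of copies of $B'$.

Now draw the copies from the coupling of Lemma S.2. Both second moments are then at most $(1+6/N)(N+2)+5\le N+19$. Superadditivity in each argument gives
$$N^2\,\mathbb E\langle A',B'\rangle=\sum_{i,l}\mathbb E\langle A_i',B_l'\rangle\le\mathbb E\langle S_N,S_N'\rangle\le N+19 .$$
By (S.5), $\gamma\le(N+22)/N^2$. Let $\gamma\to\Gamma$. ∎

### S.3 Upper bounds on the model size

Work under the conditional law given $f$. For a real function $g$, put $g_k=\mathbb E\{g(Y)\mid u_k\}$. Then $\sum_k\operatorname{Var}g_k=\operatorname{Cov}(g(Y),\sum_kg_k)$, so (D1) and the Cauchy–Schwarz inequality give
$$\sum_k\operatorname{Var}[\mathbb E\{g(Y)\mid u_k\}]\le\lambda\operatorname{Var}g(Y). \tag{S.6}$$

Suppose $s=|\mathcal M_\tau|\ge1$. Let $I$ be an independent uniform index in $\mathcal M_\tau$, and put $\zeta=(I,u_I)$ and $T=m_{\oplus,I}(f,u_I)$. By (S.6), the pair $(Y,\zeta)$ has conditional maximal correlation at most $\rho=\sqrt{\lambda/s}$. Averaging over $f$, we also have
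$$\tau V_\oplus\le\mathbb E\big[\operatorname{Var}(Y\mid f)-\mathbb E\{d^2(Y,T)\mid f\}\big],\qquad\mathbb E\operatorname{Var}(Y\mid f)\le V_\oplus. \tag{S.7}$$

**Proof of Proposition 3.1.** Let $A$ and $B_k$ be the logarithms of $Y$ and $m_{\oplus,k}(Z_k)$ at $m_{\oplus,0}(f)$. They lie in a Hilbert space, and $A$ has conditional mean zero. The conditional risk reduction due to feature $k$ is at most
$$2\mathbb E\langle A,B_k\rangle-\mathbb E|B_k|^2\le\mathbb E|\mathbb E(A\mid u_k)|^2 .$$
Sum over $k$, apply (S.6) to each coordinate of $A$, and average over $f$. ∎

**Proof of Theorem 3.2(i).** Under (D2), $(Y,\zeta)$ is conditionally a $(Q,\rho)$-pair. If $s\ge\lambda N^{12}Q^{2N}$, then Theorem 3.1(i) applies. With (S.7) it gives
$$\sqrt\tau\le\frac{N+22}{N^2}<\frac1{N-22}\le\sqrt\tau,$$
a contradiction. ∎

**Proof of Theorem 3.2(ii).** By (A1), (A3) and (A4), the excess of $M_k$ is at least $c\,d^{\beta_1}$ on all of $\Omega$. By (B2),
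$$M_k(\omega,(f,t))-M_k(\omega,(f,t'))=(t-t')\,\mathbb E\{u_kd^2(Y,\omega)\}/\operatorname{Var}(u_k),$$
with unconditional moments on the right. This is $C|t-t'|$-Lipschitz in $\omega$. Adding the growth inequalities at $t$ and $t'$ gives
$$d\big(m_{\oplus,k}(f,t),m_{\oplus,k}(f,t')\big)\le C\min(1,|t-t'|)^{c_0},\qquad c_0=\min\{1,1/(\beta_1-1)\}.$$

Given $f$, split the law of $u_k$ into $Q$ consecutive quantile cells of probability $1/Q$, randomizing at atoms. Obtain $u_k'$ by resampling independently within the cell of $u_k$. Then $(Y,u_k')$ satisfies (D2), because each cell has probability $1/Q$. It satisfies (S.6) by Jensen's inequality.

The cells, clipped to $[-H,H]$, have total length at most $2H$. With $H=Q^{1/3}$, Chebyshev's inequality gives, unconditionally,
$$\mathbb E\min(1,|u_k-u_k'|)\le2H/Q+CH^{-2}\le CQ^{-1/3}.$$
Using $m_{\oplus,k}(f,u_k')$ as the predictor therefore loses at most $CQ^{-c_0/3}$ of the utility. Choose an integer $Q\ge2$ of order $\tau^{-3/c_0}$ for which this loss is at most $\tau/2$. The proof of part (i), applied to $u_k'$ at level $\tau/2$, gives the claim. ∎

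**Proof of Theorem 3.3(i).** We use the chaining argument of Dudley (1969). By (A5), $\mathcal N(\epsilon,\Omega)\le C\epsilon^{-\alpha}$ for $\epsilon\le\operatorname{diam}\Omega$. Take minimal nets at the scales $\epsilon_j=2^{-j}\operatorname{diam}\Omega$, $0\le j\le J$. Let $\pi_J(y)$ be a nearest point to $y$ in net $J$, and let $\pi_{j-1}(y)$ be a fixed nearest point to $\pi_j(y)$ in net $j-1$. Then $\pi_0$ is constant.

Condition on $f$. For each $j$, the maximal correlation bound gives
$$\sum_x\mathbb E\big|\mathbb P\{\pi_j(Y)=x\mid\zeta\}-\mathbb P\{\pi_j(Y)=x\}\big|\le\rho\sum_x\mathbb P\{\pi_j(Y)=x\}^{1/2}\le\rho\,\mathcal N(\epsilon_j,\Omega)^{1/2}.$$
For fixed $\zeta$, the function $\phi=d^2(\cdot,T)$ is $C$-Lipschitz. Its integral against the marginal law of $Y$ is at least $\operatorname{Var}(Y)$. Also $|\phi-\phi\circ\pi_J|\le C\epsilon_J$, and $\phi\circ\pi_j-\phi\circ\pi_{j-1}$ is a function of $\pi_j$ bounded by $C\epsilon_j$. Comparing the integrals of $\phi$ against the marginal law and the law given $\zeta$, we obtain
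$$\operatorname{Var}(Y)-\mathbb Ed^2(Y,T)\le C\epsilon_J+C\rho\sum_{j\le J}\epsilon_j^{1-\alpha/2}\le C\epsilon_J+C'\rho\,\epsilon_J^{1-\alpha/2}.$$
Take $\epsilon_J$ to be a small multiple of $\tau$. Then (S.7) gives $\sqrt{\lambda/s}\ge c\tau^{\alpha/2}$. ∎

### S.4 Verification of the extremal models

**The design.** The variables in (4.1) are bounded, pairwise independent and independent of $f$, with mean zero and variance one. This gives (A2), (B2), and (D1) with $\lambda=1$. Conditioning on $(\xi,Y)$ at most doubles the probability of any value of $u_a$, which gives (D2) with $Q=2$.

We have $\mathbf B=\mathbf 1$ and $\Sigma_u=I$. The squares $u_a^2=\chi_a/\vartheta$ are bounded and i.i.d. with positive variance, and $\operatorname{Var}(u_au_b)=1$ for $a\ne b$. This gives (B3). For (B1), take the number of factors to be one.

For (B4), write the sample covariance as $\mathbf 1\mathbf 1^\top+I+E$. Bernstein's inequality and a union bound give $e=\|E\|_{\max}=O_p(e_n)$, and $\|E\|_{\rm op}\le pe$. By the Weyl and Davis–Kahan inequalities, the leading eigenpair satisfies $\hat\ell=p+1+O(pe)$ and, up to sign, $\|\hat w-\mathbf 1/\sqrt p\|=O(e)$. Now
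$$(\hat\ell-1)\hat w=\mathbf 1\mathbf 1^\top\hat w+E\hat w,\qquad\|E\hat w\|_\infty\le e\sqrt p .$$
So every coordinate of $\hat w$ is $p^{-1/2}\{1+O(e)\}$, as required.

Finally, put
$$L_a(\omega,\theta)=\mathbb E\{(1+\theta\varepsilon_a)d^2(Y,\omega)\}.$$
Then $M_0=L_a(\cdot,0)$ and $M_a(\cdot,(f,t))=L_a(\cdot,t\sqrt\vartheta)$. The three values of $u_a$ correspond to $\theta=0,\pm1$, where $L_a$ is exactly the conditional Fréchet function. Hence correct specification and (A3)–(A4) follow once we find minimizers $\omega_\theta$ with
$$L_a(\omega,\theta)-L_a(\omega_\theta,\theta)\ge\tfrac12d^2(\omega,\omega_\theta)\qquad(\omega\in\Omega,\ \theta\in\mathbb R). \tag{S.8}$$
Moreover, $\Delta_a$ is then $\vartheta$ times the fraction of variance explained by $\varepsilon_a$.

**Proof of Theorem 3.1(ii).** Use Case 1 with $q=Q$. A subspace of dimension $j\ge1$ contains at most $q^{j-1}$ vectors of the form $(1,x)$. Also $q^{j-l}\le j/l$ for integers $1\le j\le l$.

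For $a\ne0$, the event $a^\top\xi=c$ says that $Y$ lies in the $m$-dimensional subspace $H=\{(x_0,x):a^\top x=cx_0\}$. For every subspace $U$ we therefore have
$$\mathbb P(Y\subseteq U)\le\frac{\dim U}{m+1},\qquad\mathbb P(Y\subseteq U\mid Y\subseteq H)\le\frac{\dim(U\cap H)}m. \tag{S.9}$$

Put $o=\mathbb V/(m+1)$. By (4.2) and the first inequality,
$$\mathbb Ed^2(Y,\omega)\ge1+|\omega|^2-2\langle o,\omega\rangle=1-|o|^2+d^2(o,\omega),$$
with equality at $\omega=o$. So $\operatorname{Var}(Y)=m/(m+1)$. In the same way, the mean given $Y\subseteq H$ is $H/m$, and the conditional variance is $(m-1)/m$. The fraction explained by $a^\top\xi$ is
$$1-\frac{(m-1)(m+1)}{m^2}=\frac1{m^2}.$$

There are $(q^m-1)/(q-1)\ge q^{m-1}$ pairwise nonproportional nonzero vectors $a$. The corresponding forms $a^\top\xi$ are uniform and pairwise independent. Choose $a$ uniformly among them, and put $\zeta=(a,a^\top\xi)$ and $T=H/m$. The joint density of $(\xi,\zeta)$ is at most $q$. By (S.6) with $\lambda=1$, the maximal correlation is at most $q^{-(m-1)/2}$. ∎

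**Proof of Theorem 3.2(iii).** Take $q=2$. Condition (A1) holds with $V_\oplus\ge2/3$. For $|\theta|\le1$ the weights in $L_a$ are nonnegative, so (S.8) follows from the variance inequality.

For $|\theta|>1$, let $H$ be the hyperplane on which $\theta\varepsilon_a>0$, and put $c=(1+|\theta|)/(2m)$. The weights are negative off $H$, and the products (4.2) are nonnegative. Thus (S.9) gives
$$L_a(\omega,\theta)\ge1+|\omega|^2-2c\langle H,\omega\rangle,$$
with equality at multiples of $H$. In a cube containing $\omega$ and $H$, the right side equals $\|\omega-c\mathbf 1_H\|^2+1-c^2m$. The projection of $c\mathbf 1_H$ on the unit ball is $\omega_\theta=\min(c,m^{-1/2})H$, whichever cube is used. The Euclidean projection inequality now gives (S.8). Hence $\Delta_a=\vartheta/m^2$.

Finally, $\Omega$ is covered by at most $2^{(m+1)^2}$ cubes of dimension $m+1$. Euclidean covering bounds in each cube give (A5) with constants $O(m)$. ∎

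**Proof of Theorem 3.3(ii).** We first check that $d$ is a metric. The values in (4.3) lie in $[19,23]$. Each part has diameter at most $2\sqrt{17}$, which is less than the sum of any two cross distances.

For $a\ne b$, with the appropriate sign,
$$\|sw_a-s'w_b\|^2=(|s|-|s'|)^2+|ss'|\,\|w_a\pm w_b\|^2\ge\eta^2(|s|+|s'|)^2/4 .$$
So (4.3) is 6-Lipschitz in its $\Omega_1$ argument. Changing the $\Omega_2$ argument changes (4.3) by at most $4\eta^2$, and distinct points of $\Omega_2$ are at least $\eta^2$ apart. Taking square roots divides these changes by at least eight. The cross distance is therefore 1-Lipschitz in each argument, which gives the remaining triangle inequalities.

On $\Omega_2$, the fair sign gives $L_a=32+2\eta^2$. On $\Omega_1$,
$$L_a(sw_b,\theta)=20+s^2-2\eta\theta s\,1\{b=a\}.$$
Let $s_\theta$ be the projection of $\eta\theta$ on $[-\eta,\eta]$, and put $\omega_\theta=s_\theta w_a$. Then $L_a(\omega_\theta,\theta)\le20-s_\theta^2$. The excess of $L_a$ is at least $(s-s_\theta)^2$ on the same segment, at least $s^2+s_\theta^2$ on any other segment, and at least $12$ on $\Omega_2$. This proves (S.8). Since $V_\oplus=20$ and the minimum at $\theta=\pm1$ is $20-\eta^2$, we obtain (A1) and $\Delta_a=\eta^2/40$.

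It remains to check (A5). The space is a union of three sets, each isometric to a subset of a ball of radius $\eta$ in $\mathbb R^{D+1}$. This bounds $J_c$ in terms of $D$. For $\eta^2\le\epsilon\le1$ it also gives
$$\mathcal N(\epsilon,\Omega)\le C(1+\eta/\epsilon)^{D+1}\le C\epsilon^{-(D+1)/2}.$$
For $\epsilon<\eta^2$, covering the segments and points one at a time gives
$$\mathcal N(\epsilon,\Omega)\le C2^m\eta/\epsilon\le C\eta^{1-D}/\epsilon\le C\epsilon^{-(D+1)/2}.$$
So (A5) holds with $b_\Omega^2=(D+1)/2$. ∎

**Proof of Corollary 3.1.** Condition (C1) is immediate. For $p\ge n$ and $\beta_1=2$, we have $r_{n,p}=O\{n^{-1/4}(\log p)^{1/2}\}$. The common value $\Delta$ of the utilities has order $(\log p)^{-2}$ in the first family and $p^{-2/D}$ in the second. In the stated ranges $r_{n,p}=o(\Delta)$, so $\tau_{n,p}=\Delta/3$ is a valid threshold. Since $\mathcal M=\{1,\dots,p\}$, the conclusion follows. ∎
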